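\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfW}{\bm{W}}
\newcommand{\bfG}{\bm{G}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title[Multivariate Order Statistics in Total Variation]{Multivariate Order Statistics:\\ Sharp Normal Approximation in Total Variation}
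\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G30, secondary 60F05, 62H10}
\keywords{Multivariate order statistics, intermediate order statistics, copula, total variation, local limit theorem, growing dimension}

\begin{abstract}
Componentwise intermediate order statistics are known to converge weakly to a normal vector if the copula lies in a max-domain of attraction. We prove a normal approximation in total variation, with no tail or smoothness condition on the copula. The error is at most an absolute constant times $d^2/\sqrt{\lambda\kappa}+d/(\lambda\sqrt\kappa)$, provided that $d^2\log^6(2d)\le\sqrt{\lambda\kappa}$. Here $d$ is the dimension, $\kappa$ measures the distance of the ranks from the ends of the sample, and $\lambda$ is the smallest eigenvalue of the approximating correlation matrix. The bound is optimal in all three parameters simultaneously.
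\end{abstract}

\maketitle

\section{Introduction}

Take $n$ independent observations $\bfX^{(1)},\dots,\bfX^{(n)}$ of a random vector (rv) $\bfX=(X_1,\dots,X_d)$, and write $X_{j:n,i}$ for the $j$-th smallest value observed in component $i$. We study the vector of order statistics (os)
\[
\left(X_{n-k_1:n,1},\dots,X_{n-k_d:n,d}\right).
\]
It is called \emph{intermediate} if $k_i\to\infty$ and $k_i/n\to0$ for each $i$, and \emph{central} if each $k_i/n$ has a limit in $(0,1)$.

Weak convergence of this vector is well understood. For the central case see \citet{babu88} and \citet[Theorem 7.1.2]{reiss89}. In the intermediate case, \citet{cheng97} found the possible limit laws and characterized convergence to them. \citet{fw16} proved asymptotic normality, with an explicit covariance matrix, when $d$ is fixed, the ratios $k_i/k_j$ have positive limits and the copula of $\bfX$ lies in a max-domain of attraction.

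Their proof writes the distribution function (df) of the os as the probability that a sum of independent indicator vectors falls into an orthant. Berry--Esseen bounds for such sums are now available for arbitrary covariance matrices, with logarithmic dependence on $d$; see \citet{cckk26} and \citet{lm26}. This route yields probabilities of rectangles, but not of general Borel sets.

Normal approximation uniformly over Borel sets is classical for os from a \emph{univariate} sample; see \citet{ikeda72}, \citet[Chapter 4]{reiss89} and, for the intermediate case, \citet{falk89}. For componentwise maxima, \citet{fpr20} obtained convergence in total variation under conditions on the partial derivatives of the copula up to order $d$. We know of no corresponding result for multivariate intermediate os.

In this paper we bound the total variation distance between the vector of os and a normal vector, for finite $n$ and an arbitrary copula. The copula may be singular, the $k_i$ may be of different orders, and $d$ may grow. A matching lower bound shows that the rate is optimal. In particular, the convergence in the theorem of \citet{fw16} holds in total variation whenever the limit is nonsingular. Section \ref{sec:copula} treats uniform margins. In Section \ref{sec:general} we show that, for arbitrary margins and nondegenerate correlations, joint convergence in total variation is equivalent to that of the single components.

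\section{Main Results: Copula Case}\label{sec:copula}

In this section the df of $\bfX$ is a copula $C$. For $k_1,\dots,k_d\in\{1,\dots,n-1\}$ put
\[
p_i:=1-\frac{k_i}n,\qquad s_i:=\sqrt{k_ip_i},\qquad \kappa:=\min_{1\le i\le d}s_i^2,
\]
and
\[
\bfW:=\left(\frac n{s_i}\left(X_{n-k_i:n,i}-p_i\right)\right)_{i=1}^d .
\]
In the intermediate case $\kappa\sim\min_ik_i$. Let $\Sigma_n$ be the correlation matrix of the indicators $1\{X_i\le p_i\}$, that is,
\[
\Sigma_n=\left(\frac{n\left(P(X_i\le p_i,\,X_j\le p_j)-p_ip_j\right)}{s_is_j}\right)_{i,j=1}^d .
\]
We write $\dtv$ for the supremum over Borel sets of the difference of two laws, and we identify a rv with its law in this notation. The letters $K$ and $c$ denote positive absolute constants, which may change from line to line. For $\lambda>0$ put
\[
\eps:=\frac{d^2}{\sqrt{\lambda\kappa}},\qquad \delta:=\frac d{\lambda\sqrt\kappa}.
\]

\begin{theorem}[The Copula Case]\label{theo:upper}
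Let $C$ be any copula on $\R^d$ for which all eigenvalues of $\Sigma_n$ are at least $\lambda>0$. If
\begin{equation}\label{eq:range}
d^2\log^6(2d)\le\sqrt{\lambda\kappa},
\end{equation}
then
\[
\dtv\left(\bfW,N(\bfzero,\Sigma_n)\right)\le K\left(\frac{d^2}{\sqrt{\lambda\kappa}}+\frac d{\lambda\sqrt\kappa}\right)=K(\eps+\delta).
\]
\end{theorem}

Both terms are needed. The first reflects the chance that one observation supplies two of the os. The second reflects the change of the indicator covariances when the thresholds $p_i$ move.

\begin{theorem}[Sharpness]\label{theo:lower}
Let $d\ge2$, $k_1=\dots=k_d=k\le n/2$ and $0<\lambda\le1/2$.
\begin{enumerate}
\item[(i)] For $C(u)=(1-\lambda)\min_iu_i+\lambda\prod_iu_i$, the smallest eigenvalue of $\Sigma_n$ is $\lambda$, and $\dtv(\bfW,\mu)\ge c\min(1,\eps)$ for every absolutely continuous law $\mu$.
\item[(ii)] If \eqref{eq:range} holds, there is a copula for which all eigenvalues of $\Sigma_n$ are at least $\lambda$ and
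\[
\dtv\left(\bfW,N(\bfzero,\Sigma_n)\right)\ge c\min(1,\eps+\delta).
\]
\end{enumerate}
\end{theorem}

\begin{rem}\upshape
If \eqref{eq:range} fails, then $\eps\log^6(2d)>1$. The bound $K(\eps\log^6(2d)+\delta)$ therefore holds without any restriction. For fixed $d\ge2$, the worst-case error is of exact order $\min\{1,1/(\lambda\sqrt\kappa)\}$.

For fixed $\lambda\le1/2$, the error tends to zero uniformly in $C$ if $d=o(\kappa^{1/4}/\log^3\kappa)$, and it can do so only if $d=o(\kappa^{1/4})$. We do not close this logarithmic gap: we do not know whether \eqref{eq:range} can be omitted from Theorem \ref{theo:upper}.
\end{rem}

\citet{fw16} assume that $C$ lies in a max-domain of attraction. Equivalently,
\begin{equation}\label{eq:doa}
C(u)=1-\norm{\bfone-u}_D+o\left(\norm{\bfone-u}\right)\qquad\text{as }u\uparrow\bfone=(1,\dots,1),
\end{equation}
where $\norm x_D=E(\max_i|x_i|Z_i)$ with some $Z_i\ge0$, $E(Z_i)=1$, is a so-called $D$-norm. Let $\bm e_i$ be the $i$-th unit vector.

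\begin{cor}\label{cor:doa}
Fix $d$ and a copula satisfying \eqref{eq:doa}. Suppose that $k_i\to\infty$, $k_i/n\to0$ and $k_i/k_j\to k_{ij}^2$ with $0<k_{ij}<\infty$. Let $\Sigma$ have unit diagonal and off-diagonal entries $k_{ij}+k_{ji}-\norm{k_{ij}\bm e_i+k_{ji}\bm e_j}_D$. Then $\Sigma_n\to\Sigma$. If $\Sigma$ is nonsingular, then
\begin{multline*}
\dtv\left(\left(\frac n{\sqrt{k_i}}\left(X_{n-k_i:n,i}-\frac{n-k_i}n\right)\right)_{i=1}^d,\ N(\bfzero,\Sigma)\right)\\
=O\left(\frac1{\sqrt{k_1}}+\frac{k_1}n+\norm{\Sigma_n-\Sigma}\right).
\end{multline*}
\end{cor}

\begin{proof}
By \eqref{eq:doa}, the numerator of the $(i,j)$ entry of $\Sigma_n$, $i\ne j$, equals $k_i+k_j-\norm{k_i\bm e_i+k_j\bm e_j}_D+o(k_1)$. Hence $\Sigma_n\to\Sigma$. The vector in the statement is $(\sqrt{p_i}\,W_i)_{i=1}^d$. Apply Theorem \ref{theo:upper} and use that $A\mapsto N(\bfzero,A)$ is Lipschitz for $\dtv$ near a positive definite matrix.
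\end{proof}

Nonsingularity cannot be dropped. If $d=2$, $X_1=X_2$ and $k_2=k_1+1$, then the os have a joint density while their weak limit is concentrated on a line.

\medskip
To prove Theorem \ref{theo:upper} we bound the density of the os at a point $t$ from below by a point probability of the vector that counts the observations below the thresholds $t_i$. Passing from densities to counts goes back to \citet{mood41} and \citet{siddiqui60}. \citet{portnoy12} combines it with a local limit expansion for regression quantiles.

The difficulty is that the local limit theorem can fail for our counts. For example, let $d=3$, choose two components at random, give them a common value uniform on $[1/3,1]$, and let the third be uniform on $[0,1/3]$. If $t_1=t_2=t_3\in(1/3,1)$, the counts have a nonsingular covariance matrix, but their sum has a fixed parity. We show that uniformity of the margins alone makes such periodicities negligible \emph{on average over $t$}.

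We need some notation. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean norm and the sum norm. For matrices, $\norm\cdot$ is the Hilbert--Schmidt norm and $\succeq$ is the semidefinite order. The density of $N(\bfzero,A)$ is $\varphi_A$. In the five lemmas below we assume the conditions of Theorem \ref{theo:upper} and
\begin{equation}\label{eq:small}
\eps+\delta\le c_0,
\end{equation}
where $c_0$ is a sufficiently small absolute constant, chosen last. Put $h:=\sqrt{\lambda\kappa}=d^2/\eps$. Then $h$ is large, $h^2\le\kappa\le n$ and $d/n\le\eps^2/d^3$.

Let $p:=(p_i)_{i=1}^d$, $S:=\operatorname{diag}(s_1,\dots,s_d)$ and $I(u,t):=(1\{u_i\le t_i\})_{i=1}^d$. For $t,x\in\R^d$ define
\[
\Gamma_t:=n\Cov(I(\bfX,t)),\qquad t(x):=p+\frac{Sx}n,\qquad \Delta(x):=S^{-1}\Gamma_{t(x)}S^{-1}-\Sigma_n .
\]
Thus $\Delta(0)=0$ and $\Gamma_p=S\Sigma_nS\succeq h^2\Id$. Let $\bfG$ have law $N(\bfzero,\Sigma_n)$, and put
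\[
\cG:=\left\{x\in\R^d:\ x^\top\Sigma_n^{-1}x\le d/\eps,\ \norm{\Delta(x)}\le\lambda/2\right\}.
\]
For $x\in\cG$ we have $x_i^2\le x^\top\Sigma_n^{-1}x\le h\le s_i$. Hence, with $t=t(x)$,
\begin{equation}\label{eq:good}
\Sigma_n+\Delta(x)\succeq\frac{\Sigma_n}2,\qquad \Gamma_t\succeq\frac{h^2}2\Id,\qquad |t_i-p_i|+\frac hn\le\frac{\min(p_i,1-p_i)}2 .
\end{equation}

The first lemma controls the effect of the moving covariance. With $y=y(x):=\Sigma_n^{-1}x$, put
\[
H_1(x):=y^\top\Delta(x)y-\tr\left(\Sigma_n^{-1}\Delta(x)\right),\qquad H_2(x):=\left|\Sigma_n^{-1/2}\Delta(x)y\right|^2 .
\]

\begin{lemma}\label{lem:cov}
We have
\[
P(\bfG\notin\cG)\le\eps+16\delta^2,\qquad E|H_1(\bfG)|\le K(\eps+\delta),\qquad EH_2(\bfG)\le K(\eps^2+\delta^2).
\]
Moreover, for $x\in\cG$,
\[
\varphi_{\Sigma_n+\Delta(x)}(x)\ge\varphi_{\Sigma_n}(x)\exp\left(H_1(x)/2-H_2(x)\right).
\]
\end{lemma}

\begin{proof}
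All expectations are taken at $x=\bfG$. The entry $\Delta_{ij}$ depends only on $x_i$ and $x_j$. Since the margins are uniform, it is $\kappa^{-1/2}$-Lipschitz in each of them. So $E\Delta_{ij}^2\le4/\kappa$, and the first bound follows from Markov's inequality. Note also that $Ey_j^2\le1/\lambda$.

For a vector field $u$ put $\mathcal Du:=\ip uy-\operatorname{div}u$. If $u$ is locally Lipschitz and $u$, $\nabla u$ grow at most polynomially, Gaussian integration by parts gives the standard identity and bound
\begin{equation}\label{eq:div}
E(\mathcal Du)^2=E\left(u^\top\Sigma_n^{-1}u\right)+E\sum_{i,l}\partial_lu_i\,\partial_iu_l\le\lambda^{-1}E|u|^2+E\norm{\nabla u}^2;
\end{equation}
see \citet[Section 1.3]{nualart06}.

Take $u:=\Delta y$. Then $u_i=\mathcal D(\Delta_{i\cdot})+\sum_j\partial_j\Delta_{ij}$, where $\Delta_{i\cdot}$ is the $i$-th row. The Jacobian of this row has at most $2d$ nonzero entries, so \eqref{eq:div} gives $Eu_i^2\le K(d/(\lambda\kappa)+d^2/\kappa)$. Therefore
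\[
EH_2\le\lambda^{-1}E|u|^2\le K(\delta^2+\eps^2).
\]
Next, $\partial_lu_i=(\Delta\Sigma_n^{-1})_{il}+\sum_jy_j\partial_l\Delta_{ij}$, and the last sum has at most one nonzero term unless $l=i$. Thus $E\norm{\nabla u}^2\le K(\delta^2+d^3/(\lambda\kappa))$, and \eqref{eq:div} gives $E|\mathcal Du|\le K(\delta+\eps)$. Now $H_1=\mathcal Du+\sum_{i,j}y_j\partial_i\Delta_{ij}$, and the double sum has absolute mean at most $\eps$. This bounds $E|H_1|$.

For $x\in\cG$, the eigenvalues of $\Sigma_n^{-1/2}\Delta(x)\Sigma_n^{-1/2}$ lie in $[-1/2,1/2]$. The last assertion follows by applying to them the inequalities $-\log(1+r)\ge-r$ and $1-(1+r)^{-1}\ge r-2r^2$.
\end{proof}

For the Fourier analysis put
\[
\T:=[-\pi,\pi]^d,\qquad \cM:=\left\{\theta:|\theta|_1\le\frac1{4d}\right\},\qquad Z(A):=\int_{\R^d}e^{-\theta^\top A\theta/2}\,d\theta=\frac{(2\pi)^{d/2}}{\sqrt{\det A}} .
\]
If $A\succeq(h^2/8)\Id$, then $\theta^\top A\theta\ge d/(128\eps^2)$ outside $\cM$. For a fixed $c>0$ and small $c_0$ this gives
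\begin{equation}\label{eq:tail}
\int_{\R^d\setminus\cM}e^{-c\,\theta^\top A\theta}\,d\theta\le c^{-d/2}e^{-cd/(256\eps^2)}Z(A)\le\eps Z(A).
\end{equation}

Let $\beta:=1-1/(2d)$, and let $\nu$ be $\beta n/2$ times the law of $(\bfX^{(1)},\bfX^{(2)})$ on $\Omega:=[0,1]^d\times[0,1]^d$. Put $a_t(u,u'):=I(u,t)-I(u',t)\in\{0,\pm1\}^d$, so that $\int a_ta_t^\top\,d\nu=\beta\Gamma_t$. We measure the periodicity of the counts at $t\in t(\cG)$ by
\[
R(t):=\frac1{Z(\Gamma_t)}\int_{\T\setminus\cM}e^{-Q_t(\theta)}\,d\theta,\qquad\text{where}\quad Q_t(\theta):=\int_\Omega\left(1-\cos\ip\theta{a_t}\right)d\nu .
\]

\begin{lemma}[Local Lower Bound]\label{lem:local}
Put $\xi(x):=(1+x^\top\Sigma_n^{-1}x/d)^{1/2}$. There is a function $g\ge0$ such that $P(\bfW\in B)\ge\int_Bg$ for all Borel sets $B$, and
\[
g(x)\ge\varphi_{\Sigma_n+\Delta(x)}(x)\left(1-K\eps\,\xi(x)^3-R(t(x))\right),\qquad x\in\cG.
\]
\end{lemma}

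\begin{proof}
Put $n':=n-d$ and $\bm N(t):=\sum_{j=d+1}^nI(\bfX^{(j)},t)$. Almost surely there are no ties within a component. There are $n!/n'!$ ways to assign distinct observations to the $d$ os, and they define disjoint events. Consider the assignment in which $\bfX^{(i)}$ supplies the $i$-th os. The vector $t=(X_i^{(i)})_{i=1}^d$ is uniform on $[0,1]^d$. Given the first $d$ observations, the assignment occurs if and only if $\bm N(t)=np-b$, where $b=\sum_{j\le d}I(\bfX^{(j)},t)\in\{1,\dots,d\}^d$. By symmetry we may therefore take
\[
g(x):=\frac{n!}{n'!\,n^d}\,\det S\min_{b\in\{1,\dots,d\}^d}P\left(\bm N(t(x))=np-b\right)
\]
on $\cG$, and $g:=0$ elsewhere. The first factor is at least $1-d^2/n\ge1-\eps$.

Fix $x\in\cG$ and $b$. Write $t=t(x)$, $\xi=\xi(x)$, $I=I(\bfX,t)$, $m=np-b$ and $A_0=n'\Cov(I)$. Put
\[
z:=\left|A_0^{-1/2}(m-n't)\right|,\qquad \zeta:=\left|\Gamma_t^{-1/2}Sx\right|\le\sqrt{2d}\,\xi .
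\]
We have $m-n't=-Sx+(d\cdot t-b)$, and the entries of $d\cdot t-b$ are at most $d$ in absolute value. By \eqref{eq:good}, $z\le\sqrt{n/n'}\,(\zeta+\eps\sqrt{2/d})$. Hence
\[
z\le K\sqrt d\,\xi,\qquad z^2\le\zeta^2+K\eps\xi^2 .
\]

We tilt the law of $I$ so that $m$ becomes the mean of $\bm N(t)$. On the ellipsoid $|A_0^{1/2}\tau|\le4z$ we have
\[
|\tau|_1\le\alpha:=\frac{8\sqrt d\,z}h\le\frac{K\eps\xi}d\le\frac1{8d},
\]
because $\xi^2\le2/\eps$. The tilted law has density $e^{\ip\tau I}/Ee^{\ip\tau I}\in[e^{-\alpha},e^\alpha]$ with respect to the original one. Since a variance is a minimal mean square deviation, $A_\tau:=n'\Cov_\tau(I)$ lies between $e^{-\alpha}A_0$ and $e^\alpha A_0$. In particular $A_\tau\succeq(h^2/4)\Id$. The function $\Phi(\tau):=n'\log Ee^{\ip\tau I}-\ip\tau m$ has Hessian $A_\tau$, so on the ellipsoid
\[
\Phi(\tau)\ge\tfrac12e^{-\alpha}|A_0^{1/2}\tau|^2-z|A_0^{1/2}\tau| .
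\]
If $z>0$, this is positive on the boundary, so $\Phi$ has an interior minimizer $\tau$. If $z=0$, take $\tau=0$. In both cases $n'E_\tau I=m$ and
\begin{equation}\label{eq:tilt}
\begin{gathered}
P(\bm N(t)=m)=e^{\Phi(\tau)}P_\tau(\bm N(t)=m),\\
\Phi(\tau)\ge-e^\alpha z^2/2\ge-\zeta^2/2-K\eps\xi^3 .
\end{gathered}
\end{equation}

Let $\psi$ be the characteristic function of $I-E_\tau I$ under the tilted law, and put $q:=\theta^\top A_\tau\theta$. Since $|\ip\theta{I-E_\tau I}|\le|\theta|_1$, Taylor's formula gives $|n'\log\psi(\theta)+q/2|\le|\theta|_1q/2$ on $\cM$. Also $|\theta|_1\le2\sqrt{dq}/h$. Consequently
\[
\int_\cM\left|\psi^{n'}-e^{-q/2}\right|d\theta\le\frac{\sqrt d}h\int_{\R^d}q^{3/2}e^{-(1-\frac1{4d})q/2}\,d\theta\le K\eps Z(A_\tau).
\]
For every $\theta$, with an independent copy $I'$ of $I$,
\[
|\psi(\theta)|^{n'}\le\exp\left(-\frac{n'}2E_\tau\left(1-\cos\ip\theta{I-I'}\right)\right)\le e^{-Q_t(\theta)},
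\]
as $n'e^{-2\alpha}\ge\beta n$. Fourier inversion, \eqref{eq:tail} and $Z(A_\tau)\ge e^{-\alpha d/2}Z(\Gamma_t)$ now yield
\[
(2\pi)^dP_\tau(\bm N(t)=m)=\int_\T\psi^{n'}d\theta\ge Z(\Gamma_t)\left(1-K\eps\xi-R(t)\right).
\]
Combine this with \eqref{eq:tilt} and $(2\pi)^{-d}Z(\Gamma_t)e^{-\zeta^2/2}\det S=\varphi_{\Sigma_n+\Delta(x)}(x)$.
\end{proof}

It remains to show that $R$ is small on average. For the next two lemmas fix a box $B=B_1\times\dots\times B_d$ that meets $t(\cG)$ and has side lengths in $[h/(2n),h/n]$. By \eqref{eq:good}, it lies in $[0,1]^d$. For an interval $U\subset[0,1]$ of length $|U|$ define the slab
\[
\Omega_i(U):=\{(u,u')\in\Omega:\ u_i\in U\text{ or }u_i'\in U\}.
\]
It has $\nu$-measure at most $n|U|$. Outside it, the $i$-th entry of $a_t$ does not depend on $t_i\in U$. So on $\Omega^0:=\Omega\setminus\bigcup_i\Omega_i(B_i)$ the vector $a:=a_t$ does not depend on $t\in B$. Put
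\[
Q^0(\theta):=\int_{\Omega^0}(1-\cos\ip\theta a)\,d\nu,\qquad A:=\int_{\Omega^0}aa^\top d\nu,\qquad w(\theta):=E\,e^{-(Q_t(\theta)-Q^0(\theta))},
\]
where $t$ is uniform on $B$ in the last expression.

For $t\in B\cap t(\cG)$, the matrix $\beta\Gamma_t-A$ is positive semidefinite with trace at most $d^2h=\eps h^2$, while $\beta\Gamma_t\succeq(h^2/4)\Id$. Hence $\det A\ge(1-4\eps)\det(\beta\Gamma_t)$, and
\begin{equation}\label{eq:far}
A\succeq\frac{h^2}8\Id,\qquad Z(A)\le2Z(\Gamma_t)\quad\text{for }t\in B\cap t(\cG).
\end{equation}

\begin{lemma}[Averaging over Thresholds]\label{lem:average}
Let $\theta\in\T$ and $0<\ell_1\le\dots\le\ell_d\le h/(64d)$, and suppose that $j\ell_j^2\theta_j^2\le h$ for each $j$. Then
\[
w(\theta)\le\prod_{j=1}^d\left(1+c_*\ell_j\theta_j^2\right)^{-1}
\]
with an absolute constant $c_*>0$. The same holds after any reordering of the components.
\end{lemma}

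\begin{proof}
Cut $B_j$ into equal intervals with length in $[\ell_j/(2n),\ell_j/n]$. There are at least $h/(2\ell_j)$ of them. Let $U_j$ be the one that contains $t_j$, and put
\[
O_j:=\bigcup_{i<j}\Omega_i(U_i),\qquad o_j:=\nu\left(\Omega_j(U_j)\cap O_j\right).
\]
We have $\nu(O_j)\le j\ell_j$, and a point of $\Omega$ lies in at most two of the possible slabs $\Omega_j(U_j)$. Therefore
\begin{equation}\label{eq:overlap}
E(o_j\mid U_1,\dots,U_{j-1})\le4j\ell_j^2/h .
\end{equation}

Condition on $U_1,\dots,U_d$. Let $Q^{(j)}$ be the integral of $1-\cos\ip\theta{a_t}$ over $\Omega_j(U_j)\setminus O_j$. These domains are disjoint, so $Q_t-Q^0\ge\sum_jQ^{(j)}$. Moreover, $Q^{(j)}$ does not depend on $t_1,\dots,t_{j-1}$.

Suppose that $y_j:=\ell_j\theta_j^2>0$. Move $t_j$ by $r/n$ within $U_j$, keeping the other thresholds fixed. Then $\ip\theta{a_t}$ changes by $\pm\theta_j$ on a subset of $\Omega_j(U_j)$ of measure $\beta r(1-r/n)\ge r/4$. For every real $v$,
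\[
(1-\cos v)+(1-\cos(v\pm\theta_j))\ge2-2\cos(\theta_j/2)\ge\theta_j^2/5 .
\]
The two values of $Q^{(j)}$ thus add up to at least $(r/4-o_j)\theta_j^2/5$. It follows that $\{t_j\in U_j:Q^{(j)}\le v\}$ has diameter at most $(4o_j+40v/\theta_j^2)/n$. So the average of $e^{-Q^{(j)}}$ over $t_j\in U_j$ is at most
\[
\Psi_j(o_j):=\int_0^\infty e^{-v}\min\left(1,\frac{8o_j}{\ell_j}+\frac{80v}{y_j}\right)dv .
\]
If $y_j=0$, put $\Psi_j:=1$. Integrating over $t_1,\dots,t_d$, in this order, gives $w(\theta)\le E\prod_j\Psi_j(o_j)$.

Each $\Psi_j$ is concave and nondecreasing, and $o_j$ depends only on $U_1,\dots,U_j$. Average over $U_d,\dots,U_1$, in this order, and use Jensen's inequality and \eqref{eq:overlap}. This gives $w(\theta)\le\prod_j\Psi_j(4j\ell_j^2/h)$. By assumption, $32j\ell_j/h\le\min(1/2,32/y_j)$. Hence the $j$-th factor is at most
\[
\min\left(\frac{112}{y_j},\ 1-\frac{1-e^{-y_j/320}}4\right)\le\frac1{1+c_*y_j}.\qedhere
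\]
\end{proof}

The function $e^{-Q^0}$ may have many peaks in $\T$. The next lemma shows that a narrow Gaussian weight, wherever it is centered, collects only a bounded multiple of the mass of one peak. It uses positive definiteness in the way familiar from Gaussian measures on lattices; see \citet{banaszczyk93}.

Put $\Lambda:=\log h$. For $J\subset\{1,\dots,d\}$, let $\theta_J$ be $\theta$ with the entries outside $J$ replaced by zero, and define
\[
\cR_J:=\left\{\theta\in\R^d:\ \int_{\Omega^0}a^\top A^{-1}a\;1\left\{|\ip a{\theta_{J^c}}|>1\right\}d\nu\le\frac12\right\}.
\]
For $\theta\in\cR_J$, the part $A'$ of $A$ that comes from $\{|\ip a{\theta_{J^c}}|>1\}$ satisfies $\tr(A^{-1}A')\le1/2$, and so $A'\preceq A/2$. Since $1-\cos v\ge cv^2$ for $|v|\le5$, we obtain
\begin{equation}\label{eq:quadratic}
Q^0(\theta)\ge c\,\theta^\top A\theta\qquad\text{if }\theta\in\cR_J\text{ and }|\theta_J|_1\le4 .
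\end{equation}

\begin{lemma}[Gaussian Weights]\label{lem:weights}
Let $|J|\le11$, and let $v_i>0$, $i\notin J$, have sum at most $1/(2\Lambda)$. Put $\gamma_v(\theta):=\exp(-\sum_{i\notin J}\theta_i^2/(2v_i))$. Then, for every $\theta'\in\R^d$,
\[
\int_\T e^{-Q^0(\theta)}\gamma_v(\theta-\theta')\,d\theta\le KZ(A),\qquad \int_{\T\setminus\cR_J}e^{-Q^0}\gamma_v\,d\theta\le K\eps Z(A).
\]
\end{lemma}

\begin{proof}
Consider on $\R^d$ the functions
\[
f_1(\theta):=\gamma_v(\theta)\prod_{i\in J}(1-4|\theta_i|)_+,\qquad f_2(\theta):=\gamma_v(\theta)\prod_{i\in J}1\{|\theta_i|\le\pi\}.
\]
Their Fourier transforms are nonnegative on $\Z^d$, and $e^{-Q^0}$ is the characteristic function of a compound Poisson law on $\Z^d$. By Fubini's theorem, for $f\in\{f_1,f_2\}$ and every $\theta'$,
\begin{equation}\label{eq:shift}
\int_{\R^d}e^{-Q^0(\theta)}f(\theta-\theta')\,d\theta\le\int_{\R^d}e^{-Q^0}f\,d\theta .
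\end{equation}

Let $\mu_f$ be the probability measure with density proportional to $e^{-Q^0}f$. If $b\in\R^d$ vanishes on $J$, completing the square and using \eqref{eq:shift} gives
\[
\int e^{\ip b\theta}\,d\mu_f\le\exp\Big(\sum_{i\notin J}v_ib_i^2/2\Big).
\]
Hence $\mu_f(|\ip a{\theta_{J^c}}|>1)\le2e^{-\Lambda}=2/h$ for each $a\in\{0,\pm1\}^d$. As $\int_{\Omega^0}a^\top A^{-1}a\,d\nu=d$, Markov's inequality yields
\begin{equation}\label{eq:irregular}
\mu_f(\R^d\setminus\cR_J)\le4d/h\le4\eps\le1/2 .
\end{equation}

On the support of $f_1$ we have $|\theta_J|_1\le4$, and on $\cM$ we have $Q^0(\theta)\ge(1-\frac1{4d})\theta^\top A\theta/2$. So \eqref{eq:irregular}, \eqref{eq:quadratic} and \eqref{eq:tail} give
\[
\int_{\R^d}e^{-Q^0}f_1\,d\theta\le2\int_{\cR_J}e^{-Q^0}f_1\,d\theta\le KZ(A).
\]
The function $f_2$ is bounded by a sum of $27^{|J|}$ translates of $f_1$. By \eqref{eq:shift}, $\int e^{-Q^0}f_2\,d\theta\le KZ(A)$ as well. The two assertions now follow from \eqref{eq:shift} and \eqref{eq:irregular} with $f=f_2$, since we may assume that $\theta'_J=0$.
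\end{proof}

\begin{lemma}[Aperiodicity on Average]\label{lem:minor}
We have $E\left(R(t(\bfG));\,\bfG\in\cG\right)\le K\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a box.} If $V$ is uniform on $(0,1)$, then $e^{-r^2/2}$ is the probability that $r$ lies in the interval
\[
\left[-\sqrt{-2\log(1-V)},\ \sqrt{-2\log V}\right],
\]
whose length exceeds $1$. Subdividing these intervals, we see that $N(0,1)$ is a mixture of uniform laws on intervals with lengths in $[1/2,1]$. The normal rv $t(\bfG)$ has covariance matrix $\Gamma_p/n^2\succeq(h/n)^2\Id$, so its law has $N(\bfzero,(h/n)^2\Id)$ as a convolution factor. It is therefore a mixture of uniform laws on boxes with side lengths in $[h/(2n),h/n]$. By \eqref{eq:far}, it suffices to prove that
\begin{equation}\label{eq:goal}
\int_{\T\setminus\cM}e^{-Q^0}w\,d\theta\le K\eps Z(A)
\end{equation}
for each such box that meets $t(\cG)$.

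\emph{Step 2: a bound for $w$.} Put $L:=16\Lambda^3$. Condition \eqref{eq:range} gives $\Lambda=2\log d+\log(1/\eps)\le K\eps^{-1/6}$. Thus
\begin{equation}\label{eq:L}
\eps L\le K\eps^{1/2},\qquad \Lambda\sqrt{\eps L}\le K\eps^{1/12}.
\end{equation}
Given $\theta\in\T$, order its entries so that $|\theta|_{(1)}\ge\dots\ge|\theta|_{(d)}$. Let $m$ be the largest $j$ with $|\theta|_{(j)}\ge(jL)^{-1/2}$, and let $m:=0$ if there is none. Let $J=J(\theta)$ be the index set of the first $m$ entries. Then
\begin{equation}\label{eq:split}
|\theta_i|\ge(mL)^{-1/2}\quad(i\in J),\qquad |\theta_{J^c}|^2\le\sum_{j\le d}\frac1{jL}\le\frac\Lambda L .
\end{equation}
Apply Lemma \ref{lem:average} in this ordering, with $\ell_j=\sqrt{h/m}/|\theta|_{(j)}$ for $j\le m$ and $\ell_j=\sqrt{hL}$ for $j>m$. By the definition of $m$, these numbers are nondecreasing and satisfy $j\ell_j^2|\theta|_{(j)}^2\le h$. By \eqref{eq:L}, they are at most $h/(64d)$. With $\ell:=c_*\sqrt{hL}$ we get
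\[
w(\theta)\le\Pi_J(\theta)\prod_{i\notin J}\frac1{1+\ell\theta_i^2},\qquad\text{where}\quad \Pi_J(\theta):=\prod_{i\in J}\frac{\sqrt{m/h}}{c_*|\theta_i|}.
\]

Let $\eta_i$ be independent standard exponential variables, and put $v_i:=1/(2\ell\eta_i)$ for $i\notin J$. The product over $i\notin J$ equals $E\gamma_v(\theta)$. Under the law reweighted by $\gamma_v(\theta)/E\gamma_v(\theta)$, the $v_i$ are jointly distributed as $(\ell^{-1}+\theta_i^2)/(2\eta_i)$ are under the original law. We have
\[
P\Big(\min_i\eta_i<\frac1{4d}\Big)\le\frac14,\qquad E\Big(\frac1{\eta_i};\ \eta_i\ge\frac1{4d}\Big)\le1+\log(4d)\le\Lambda .
\]
Also $d/\ell\le1/L$ by \eqref{eq:L}. So, by Markov's inequality and \eqref{eq:split}, with reweighted probability at least $1/2$,
\[
\sum_{i\notin J}v_i\le2\Lambda\left(\frac d\ell+\frac\Lambda L\right)\le\frac{4\Lambda^2}L=\frac1{4\Lambda}.
\]
We conclude that
\begin{equation}\label{eq:mixture}
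w(\theta)\le2\,\Pi_J(\theta)\,E\Big(\gamma_v(\theta);\ \sum_{i\notin J}v_i\le\frac1{4\Lambda}\Big)\qquad\text{if }J(\theta)=J .
\end{equation}
Here the law of $v$ depends only on $J$.

\emph{Step 3: the part with $m\le11$.} We cover it by three sets, always writing $J=J(\theta)$.

The points with $\theta\in\cR_J$ and $|\theta_J|_1\le4$ contribute altogether at most $\eps Z(A)$ to \eqref{eq:goal}. This follows from $w\le1$, \eqref{eq:quadratic} and \eqref{eq:tail}.

For the points with $\theta\notin\cR_J$, we use $\Pi_J\le K(L/h)^{m/2}$, \eqref{eq:mixture} and the second bound of Lemma \ref{lem:weights}. There are at most $d^m$ sets $J$ of size $m$, so these points contribute at most $K\sum_{m\le11}(\eps L)^{m/2}\eps Z(A)\le K\eps Z(A)$.

If $|\theta_J|_1>4$, then at least two entries of $\theta_J$ exceed $(4-\pi)/10$ in absolute value. Thus $\Pi_J\le Kh^{-1}(L/h)^{(m-2)/2}$. By \eqref{eq:mixture} and the first bound of Lemma \ref{lem:weights}, these points contribute at most $K\sum_{m=2}^{11}\eps(\eps L)^{(m-2)/2}Z(A)\le K\eps Z(A)$.

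\emph{Step 4: the part with $m\ge12$.} Put $r:=(mL)^{-1/2}$. For $r\le|\theta_i|\le\pi$,
\[
\frac1{|\theta_i|}\le\sum_{l\in\Z,\ 1\le|l|\le\pi/r}\frac2{|l|r}\exp\left(-\frac{(\theta_i-lr)^2}{2r^2}\right),
\]
and the coefficients add up to at most $K\Lambda/r$. Insert this into \eqref{eq:mixture} for each $i\in J$. On $\{J(\theta)=J\}$, the function $w$ is then bounded by a mixture of translated Gaussian weights in all $d$ variables, with total mass at most $2(Km\Lambda\sqrt{L/h})^m$. The variances of each weight add up to at most $mr^2+1/(4\Lambda)\le1/(2\Lambda)$, so Lemma \ref{lem:weights} applies to it with the empty index set. Using $\binom dm\le(ed/m)^m$ and \eqref{eq:L}, we bound this part of \eqref{eq:goal} by
\[
KZ(A)\sum_{m\ge12}\binom dm\left(Km\Lambda\sqrt{L/h}\right)^m\le KZ(A)\sum_{m\ge12}\left(K\eps^{1/12}\right)^m\le K\eps Z(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
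We may assume \eqref{eq:small}, since otherwise the bound is trivial. Put $H_3(x):=K\eps\,\xi(x)^3+R(t(x))$ for $x\in\cG$, with $K$ from Lemma \ref{lem:local}. Lemmas \ref{lem:cov} and \ref{lem:local} give
\begin{equation}\label{eq:ratio}
\frac g{\varphi_{\Sigma_n}}\ge e^{H_1/2-H_2}(1-H_3)_+\qquad\text{on }\cG .
\end{equation}
Lemma \ref{lem:minor} and $E\xi(\bfG)^3\le K$ give
\begin{equation}\label{eq:H3}
E\left(H_3(\bfG);\,\bfG\in\cG\right)\le K\eps .
\end{equation}
The law of $\bfW$ dominates the measure with density $g$. Therefore
\begin{align*}
\dtv\left(\bfW,N(\bfzero,\Sigma_n)\right)&\le\int(\varphi_{\Sigma_n}-g)_+\,dx\\
&\le P(\bfG\notin\cG)+E\left((|H_1|+H_2+H_3)(\bfG);\,\bfG\in\cG\right).
\end{align*}
By Lemma \ref{lem:cov} and \eqref{eq:H3}, this is at most $K(\eps+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
(i) Here $\Sigma_n=(1-\lambda)\bfone\bfone^\top+\lambda\Id$. Each observation is, with probability $1-\lambda$, \emph{diagonal}, meaning that all its components are equal. Otherwise its components are independent. Put $\rho_i:=j$ if $X_{n-k:n,i}$ is the $j$-th largest of the diagonal values, and $\rho_i:=0$ if it is not a diagonal value.

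The types of the observations are independent of their first components. So $P(\rho_1>0)=1-\lambda$, and on this event $\rho_1-1$ is binomial with parameters $k$ and $1-\lambda$. By Chebyshev's inequality there is a set $\mathcal I$ of
\[
m\le4\sqrt{\lambda k}+1\le6\sqrt{\lambda\kappa}+1
\]
positive integers with $P(\rho_1\in\mathcal I)\ge3/8$.

Given the types and the diagonal values, $\rho_1,\dots,\rho_d$ are independent and identically distributed. With probability at least $3/16$, their conditional law gives mass at least $3/16$ to $\mathcal I$. In that case at least $\max(2,d/10)$ of them fall into $\mathcal I$, with conditional probability at least $c$. By Maclaurin's inequality, $j$ independent draws from any law on $m$ points are distinct with probability at most that for the uniform law, hence at most $e^{-j(j-1)/(2m)}$. It follows that
\[
P(W_i=W_j\text{ for some }i\ne j)\ge c\min(1,d^2/m)\ge c\min(1,\eps).
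\]
The set of vectors with two equal entries is a Lebesgue null set, which proves (i).

(ii) Let $V$ be uniform on $(0,1)$. Put $V':=p_1-V$ if $V<p_1$, and $V':=V$ otherwise. With probability $1-\lambda$, let the first $\lceil d/2\rceil$ components of $\bfX$ equal $V$ and the others equal $V'$. With probability $\lambda$, let the components be independent and uniform. Again $\Sigma_n=(1-\lambda)\bfone\bfone^\top+\lambda\Id$. Let $\sigma\in\{\pm1\}^d$ equal $1$ on the first group of components and $-1$ on the second.

Assume \eqref{eq:small} for the moment. Let $x\in\cG$ have arithmetic mean $\bar x<0$, and put $r:=\sqrt\kappa|\bar x|/n$. By \eqref{eq:good}, $r\le p_1/2$, and so $P(V\le p_1-r,\,V'\le p_1-r)=p_1-2r$. This gives
\[
\Delta(\bar x\bfone)=\alpha\Sigma_n+\frac{(1-\lambda)|\bar x|}{2\sqrt\kappa}\left(\sigma\sigma^\top-\bfone\bfone^\top\right)\qquad\text{with }|\alpha|\le\frac{|\bar x|}{\sqrt\kappa}.
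\]
Put $v:=\sigma^\top\Sigma_n^{-1}\sigma\ge(d-1/d)/\lambda\ge d/(2\lambda)$. Since $H_1$ is linear in $\Delta$, we may write
\[
H_1(x)=\frac{(1-\lambda)|\bar x|}{2\sqrt\kappa}\left(\ip\sigma y^2-v\right)+H_4(x),
\]
where $H_4$ collects the contributions of $\Delta(x)-\Delta(\bar x\bfone)$, of $\alpha\Sigma_n$ and of the multiple of $\bfone\bfone^\top$.

The $(i,j)$ entry of the first of these matrices is at most $(|x_i-\bar x|+|x_j-\bar x|)/\sqrt\kappa$ in absolute value. At $x=\bfG$ we have $E(x_i-\bar x)^2\le\lambda$ and $E(y_iy_j-(\Sigma_n^{-1})_{ij})^2\le2/\lambda^2$. By the Cauchy--Schwarz inequality, the first contribution has absolute mean at most $K\eps$. The other two have absolute mean at most $K\sqrt{d/\kappa}$, because $y^\top\Sigma_ny$ has variance $2d$ and $\bfone^\top\Sigma_n^{-1}\bfone\le2$. Thus $E(|H_4(\bfG)|;\,\bfG\in\mathcal E)\le K\eps$, where
\[
\mathcal E:=\left\{x\in\cG:\ \bar x\le-1,\ \ip\sigma y^2\ge2v\right\}.
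\]

At $x=\bfG$, the variables $\bar x$ and $\ip\sigma y/\sqrt v$ are centered and jointly normal. Their variances lie in $[1/2,1]$, and their correlation lies in $[0,1/2]$. Together with Lemma \ref{lem:cov}, this gives $P(\bfG\in\mathcal E)\ge c$ if $c_0$ is small. On $\mathcal E$ we have $H_1\ge\delta/8-|H_4|$, so \eqref{eq:ratio} yields
\[
g/\varphi_{\Sigma_n}\ge(1+\delta/16)\left(1-|H_4|-H_2-H_3\right).
\]
By Lemma \ref{lem:cov} and \eqref{eq:H3},
\[
P(\bfW\in\mathcal E)-P(\bfG\in\mathcal E)\ge c\delta-K(\eps+\delta^2).
\]
Hence there are absolute constants $c_1,c_2\in(0,1/2]$ such that the distance is at least $c\delta$ whenever \eqref{eq:range} holds, $\delta\le c_1$ and $\eps\le c_2\delta$.

In general, put $\delta':=\min(\delta,c_1)$. If $\eps>c_2\delta'$, then (ii) follows from (i). Otherwise use the above copula with $\lambda':=d/(\delta'\sqrt\kappa)$ in place of $\lambda$. We have $\lambda\le\lambda'\le\eps/\delta'\le1/2$. This change preserves \eqref{eq:range}, turns $\delta$ into $\delta'$ and does not increase $\eps$. The distance is then at least $c\delta'\ge c\min(1,\eps+\delta)$.
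\end{proof}

\section{Main Results: General Case}\label{sec:general}

Now let $\bfX$ have an arbitrary df $F$ with margins $F_1,\dots,F_d$. By the theorem of \citet{sklar59}, we may write $X_i=F_i^{-1}(U_i)$, where $F_i^{-1}$ is the quantile function and the df of $(U_1,\dots,U_d)$ is a copula $C$. Define $\bfW$ and $\Sigma_n$ from this copula. Then
\[
X_{n-k_i:n,i}=F_i^{-1}\left(p_i+s_iW_i/n\right),\qquad 1\le i\le d.
\]
Measurable maps do not increase $\dtv$. So Theorem \ref{theo:upper} allows us to replace $\bfW$ in this formula by a $N(\bfzero,\Sigma_n)$ vector, with error at most $K(\eps+\delta)$ and with no condition on the margins. Here $F_i^{-1}$ is taken to be zero outside $(0,1)$. For linear normalizations we obtain the following criterion.

\begin{prop}\label{prop:general}
Let $d$ be fixed, let $\kappa\to\infty$, and suppose that the eigenvalues of $\Sigma_n$ stay bounded away from zero. For $a_{ni}>0$ and $b_{ni}\in\R$ put $Y_{ni}:=(X_{n-k_i:n,i}-b_{ni})/a_{ni}$. Then
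\[
\dtv\left((Y_{ni})_{i=1}^d,N(\bfzero,\Sigma_n)\right)\to0
\]
if and only if $\dtv(Y_{ni},N(0,1))\to0$ for each $i$.
\end{prop}

\begin{proof}
Necessity is clear. For sufficiency we may assume, by passing to subsequences, that $\Sigma_n$ converges to a nonsingular matrix $\Sigma$. Write $(Y_{ni})_{i=1}^d=T_n(\bfW)$. The map $T_n$ acts componentwise, and its components $T_{ni}$ are nondecreasing on intervals that exhaust $\R$. Let $\bfG$ have law $N(\bfzero,\Sigma)$. By Theorem \ref{theo:upper}, $\dtv(T_n(\bfW),T_n(\bfG))\to0$.

Let $\bm\xi$ have law $N(\bfzero,\Id)$. It has the same margins as $\bfG$, so the hypothesis gives $\dtv(T_{ni}(\xi_i),\xi_i)\to0$. By independence, $\dtv(T_n(\bm\xi),\bm\xi)\to0$. By monotonicity and convergence of quantiles, $T_n(x)\to x$ for every $x$.

Put $r:=\varphi_\Sigma/\varphi_{\Id}$. Given $\eta>0$, choose a bounded continuous function $\tilde r$ with $E|r(\bm\xi)-\tilde r(\bm\xi)|\le\eta$. For a Borel set $B$, the probability $P(T_n(\bfG)\in B)=E(r(\bm\xi)1_B(T_n(\bm\xi)))$ is within $\eta$ of
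\begin{align*}
E\left(\tilde r(\bm\xi)1_B(T_n(\bm\xi))\right)&=E\left(\tilde r(T_n(\bm\xi))1_B(T_n(\bm\xi))\right)+o(1)\\
&=E\left(\tilde r(\bm\xi)1_B(\bm\xi)\right)+o(1).
\end{align*}
Both error terms are uniform in $B$, and the last expectation is within $\eta$ of $P(\bfG\in B)$. Let $\eta\to0$.
\end{proof}

The univariate condition is known to hold under von Mises conditions. Suppose that $F_i$ has a positive derivative $f_i$ in a left neighborhood of its upper endpoint $\omega_i$, and that, as $x\uparrow\omega_i$, one of the following holds:
\begin{gather*}
\frac{f_i(x)\int_x^{\omega_i}(1-F_i(u))\,du}{(1-F_i(x))^2}\to1;\\
\omega_i=\infty\quad\text{and}\quad\frac{xf_i(x)}{1-F_i(x)}\to\alpha_i\in(0,\infty);\\
\omega_i<\infty\quad\text{and}\quad\frac{(\omega_i-x)f_i(x)}{1-F_i(x)}\to\alpha_i\in(0,\infty).
\end{gather*}
Put $b_{ni}:=F_i^{-1}(1-k_i/n)$ and $a_{ni}:=\sqrt{k_i}/(nf_i(b_{ni}))$. If $k_i\to\infty$ and $k_i/n\to0$, then $(X_{n-k_i+1:n,i}-b_{ni})/a_{ni}$ converges to $N(0,1)$ in total variation, by \citet[Theorem 2.1]{falk89}. This lets us strengthen the result of \citet{fw16} for general margins as well.

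\begin{cor}
Let $C$ and $k_1,\dots,k_d$ satisfy the conditions of Corollary \ref{cor:doa}, with $\Sigma$ nonsingular, and let each $F_i$ satisfy one of the von Mises conditions. Then
\[
\dtv\left(\left(\frac{X_{n-k_i+1:n,i}-b_{ni}}{a_{ni}}\right)_{i=1}^d,\ N(\bfzero,\Sigma)\right)\to0 .
\]
\end{cor}

\begin{proof}
Apply Proposition \ref{prop:general} with $k_i-1$ in place of $k_i$. By Corollary \ref{cor:doa}, the corresponding matrices $\Sigma_n$ also converge to $\Sigma$.
\end{proof}

\end{document}
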